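# Boosting from Aggregate Labels Attains Exactly the Linear Programming Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient boosting methods for aggregate labels call an ordinary supervised weak learner on individual instances, aiming for a classifier that agrees with the labels of whole bags. We determine the best accuracy obtainable from such a weak learner, for every aggregation rule and bounded loss on bags of bounded size. The answer is the integrality gap curve $S$ of the basic linear programming relaxation of the rule. If the best concept has accuracy $\alpha$, a boosting algorithm attains $S(\alpha-\varepsilon)-\varepsilon$. Conversely, under the Learning with Errors assumption, we construct one concept class on which no polynomial-time algorithm can guarantee more than $S(\alpha)+\varepsilon$, for any rule and with any kind of instance-level classifier. This class is agnostically learnable in polynomial time from instance labels, under every distribution and to any constant excess error.

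We also compute the curve for the standard rules on bags of size $k$, when the best concept has error $\eta$. In multiple instance learning the optimal error is exactly $\min\{k\eta,1/2\}$. In learning from label proportions the optimal accuracy is $\Theta(1/(\sqrt k+\eta k))$, and we find its exact value at $\eta=0$.

## 1 Introduction

A learner with aggregate labels sees *bags* of instances, each carrying one summary of the hidden binary labels of its members. The summary is their sum in *learning from label proportions* (LLP), and their OR in *multiple instance learning* (MIL). The learner must produce a classifier of single instances that reproduces the summaries.

Makhija and Saket [MS24] asked whether boosting is possible in this setting. They built collections of bags on which every reweighting admits a classifier of nontrivial accuracy, although no labeling is nearly perfect. For LLP they also showed that a weak classifier on unions of many bags is a strong classifier on the original bags.

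Two issues remain. First, their obstructions have no strong classifier, so they do not tell us whether boosting can find one when it exists. Second, their weak learner must itself learn from aggregate labels. Methods such as MILBoost [VPZ05] start instead from a supervised learner, which they run on instances with artificial labels and weights. This leads to the question:

*if a concept class has a supervised weak learner, and some concept has accuracy $\alpha$ on the bags, what accuracy can be reached in polynomial time?*

We answer this for all aggregation rules at once. An integrality gap is the only obstruction, and every gap instance becomes a computational obstruction on data that does have an accurate concept. The LLP example of [MS24] comes from a semidefinite program. The relaxation that governs our question is the weaker *basic linear program*. For example, on LLP bags of size two, the optimal guarantee is that of a random labeling, even when some concept satisfies every bag.

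### 1.1 Previous Related Work

**Multiple Instance Learning (MIL).** The closest earlier reduction is by Sabato and Tishby [ST12]. They obtain an efficient MIL learner from a supervised agnostic or one-sided learner. Its output classifies bags, whereas ours classifies instances.

**Learning from Label Proportions (LLP).** Saket [Sak21, Sak22] and Guruswami and Saket [GS23] proved NP-hardness of satisfying small bags using restricted hypotheses, such as functions of constantly many halfspaces. Fish and Reyzin [FR17] compared LLP with PAC learning when the goal is to match one overall proportion. Our lower bound allows every efficiently computable instance-level hypothesis.

**Boosting.** We use agnostic weak learners as in [KMV08, KK09]. The first phase of our algorithm adapts the reduction from boosting to online convex optimization of Brukhim, Chen, Hazan and Moran [BCHM20].

**Integrality gaps.** Raghavendra [Rag08] showed, from the Unique Games Conjecture, that a semidefinite gap curve describes the approximability of every constraint satisfaction problem (CSP). Yoshida [Yos11] showed that the linear programming curve used here describes constant-time approximability of bounded-degree CSPs. Our second phase is the variable folding of Raghavendra and Steurer [RS09], which Yoshida also uses. Hardness of explicit CSPs does not give our lower bound. For instance, a satisfiable collection of LLP pairs can be solved exactly by two-coloring.

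**Cryptographic constructions.** Our main tool is lockable obfuscation [GKW17, WZ17]. Unlocking a secret by polynomial reconstruction recalls the fuzzy vault [JS06]. Using public parameters and proofs to make malformed examples recognizable follows Bun and Zhandry [BZ16].

### 1.2 Problem Definition and Our Results

A *rule* $\Gamma$ is a finite set of rational-valued payoff functions $\varphi:\{0,1\}^r\to[0,1]$ with $1\le r\le k$, at least one of which attains the value $1$. A *labeled bag* $(B,\varphi)$ consists of a payoff $\varphi\in\Gamma$ and a tuple $B=(x_1,\dots,x_r)$ of distinct instances. We write $h(B)=(h(x_1),\dots,h(x_r))$. The *accuracy* of a classifier $h$ on a distribution $\mathcal D$ of labeled bags is
$$\mathrm{acc}_{\mathcal D}(h)=\mathbb E_{(B,\varphi)\sim\mathcal D}\,\varphi(h(B)).$$

Our main examples have bags of size exactly $k$ and one payoff for each aggregate label $\sigma$. With $|b|$ denoting Hamming weight, they are
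$$\mathsf{MIL}:\ \mathbf 1[\mathrm{OR}(b)=\sigma],\qquad \mathsf{LLP}:\ \mathbf 1[|b|=\sigma],\qquad \mathsf{MSE}:\ 1-\big((|b|-\sigma)/k\big)^2 .$$

Let $\mathcal B$ be a weighted collection of labeled bags on a finite set $V$, with total weight $1$. Let $\mathrm{opt}(\mathcal B)$ be the best accuracy of any labeling of $V$. The *basic linear program* (LP) lets each bag choose its own distribution of labelings, provided that all bags agree on the marginals. Its value is
$$\mathrm{lp}(\mathcal B)=\max_{p:V\to[0,1]}\mathbb E_{\mathcal B}\,\hat\varphi(p(B)),\qquad \hat\varphi(u)=\max\{\mathbb E_{b\sim\mu}\varphi(b):\ \mathbb E_{b\sim\mu}b=u\}.$$
The *gap curve* of $\Gamma$ is
$$S_\Gamma(\alpha)=\inf\{\mathrm{opt}(\mathcal B):\ \mathrm{lp}(\mathcal B)\ge\alpha\},\qquad \alpha\le1 .$$
It is nondecreasing, and disjoint unions show that it is convex. Hence it is continuous at every $\alpha<1$.

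A concept class $\mathcal C=(\mathcal C_n)$ consists of $\{0,1\}$-valued functions on strings of length $\mathrm{poly}(n)$. An *$(\varepsilon,\gamma)$-weak learner* for $\mathcal C$ receives samples $(x,y)$, with $y\in\{\pm1\}$, from an arbitrary distribution. Whenever some $c\in\mathcal C_n$ has $\mathbb E[y(2c(x)-1)]\ge\varepsilon$, it outputs, with probability at least $2/3$, a $[-1,1]$-valued circuit $f$ with *correlation* $\mathbb E[yf(x)]\ge\gamma$.

We call $\mathcal C$ *weakly learnable* if, for every constant $\varepsilon>0$, it has a polynomial-time weak learner with $\gamma=1/\mathrm{poly}(n)$. By agnostic boosting [KMV08], this is equivalent to polynomial-time agnostic learnability to every constant excess error.

#### 1.2.1 Our Results

Our main theorem, proved in Section 3, uses the Learning with Errors (LWE) assumption stated in Section 2. The parameter $n$ ranges over sufficiently large powers of two.

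**Theorem 1.1 (Impossibility of boosting beyond the gap curve).** *Assuming LWE, there is a class $\mathcal C^*$ of polynomial-size circuits with the following properties.*

(Existence of a weak learner): *$\mathcal C^*$ has a polynomial-time $(1/\log_2 n,\ n^{-16})$-weak learner.*

(No classifier beyond the curve): *Fix a rule $\Gamma$, constants $\alpha\in[0,1]$ and $\varepsilon>0$, and a polynomial-time algorithm $\mathcal A$ that samples labeled bags and outputs a circuit classifying instances. For every large $n$ there are $c\in\mathcal C^*_n$ and $\mathcal D$ with $\mathrm{acc}_{\mathcal D}(c)\ge\alpha$ such that, with probability $1-o(1)$, the output of $\mathcal A$ has accuracy at most $S_\Gamma(\alpha)+\varepsilon$ on $\mathcal D$.*

The algorithm may reweight or relabel bags, form unions, or inspect the code of the weak learner. The obstruction is purely computational: since $\log|\mathcal C^*_n|=\mathrm{poly}(n)$, exhaustive search attains $\alpha-\varepsilon$ from polynomially many bags.

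Section 4 gives the matching algorithm, which needs no cryptographic assumption.

**Theorem 1.2 (Boosting up to the gap curve).** *Fix $\Gamma$ and $\varepsilon>0$. There is an algorithm that, given an $(\varepsilon/k,\gamma)$-weak learner for any class $\mathcal C$ and samples from any $\mathcal D$, outputs with probability at least $9/10$ a classifier $h$ with*
$$\mathrm{acc}_{\mathcal D}(h)\ge S_\Gamma(\alpha-\varepsilon)-\varepsilon,\qquad\text{where }\alpha=\max_{c\in\mathcal C_n}\mathrm{acc}_{\mathcal D}(c).$$
*It uses $O(k^2/(\varepsilon\gamma)^2)$ rounds. Its running time is polynomial in $n$, $1/\gamma$ and the running time of the weak learner.*

Thus $S_\Gamma(\alpha)$ is exactly the supremum of the accuracies that can be guaranteed for all weakly learnable classes. This holds at every $\alpha<1$, and at $\alpha=1$ whenever the curve is continuous there.

Section 5 evaluates the curve. Put
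$$b_k=\min_{0\le\sigma\le k}\binom k\sigma\Big(\frac\sigma k\Big)^{\sigma}\Big(1-\frac\sigma k\Big)^{k-\sigma}.$$
Then $b_2=1/2$ and $b_3=4/9$, and Stirling's formula gives $b_k\sim\sqrt{2/(\pi k)}$.

**Theorem 1.3 (The curves for MIL and LLP).** *Let $k\ge2$ and $\eta\in[0,1]$.*

*(a) $S_{\mathsf{MIL}}(1-\eta)=\max\{1-k\eta,\ 1/2\}$.*

*(b) $S_{\mathsf{LLP}}(1)=b_k$, and the curve is continuous at $1$. Moreover $S_{\mathsf{LLP}}(1-\eta)=\Theta\big(1/(\sqrt k+\eta k)\big)$, with absolute implied constants.*

*(c) $S_{\mathsf{MSE}}(1-\eta)\ge1-\eta-1/(4k)$, with equality when $\eta=0$ and $k$ is even.*

So supervised weak learning yields strong classifiers for noiseless MIL, but mislabeling a $1/(2k)$ fraction of the bags can remove all advantage over a constant classifier. For LLP it does not yield strong classifiers even without noise.

### 1.3 Overview of Techniques

**Impossibility** (Theorem 1.1). Take many disjoint copies of a gap instance $\mathcal B$ and secretly select one bag in each. The concept labels the selected bag using its local LP distribution, and so has accuracy about $\mathrm{lp}(\mathcal B)$. A classifier that cannot predict the selection in a fresh copy gets at most $\mathrm{opt}(\mathcal B)$.

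The difficulty is to make this concept agnostically learnable under every distribution while keeping the selections secret. We give each copy many candidate labelings, all equally consistent with the LP solution. Secret polynomials determine which candidate is the true one. The selected bags and their aggregate labels do not depend on these polynomials. Instance labels do, as soon as they correlate with the concept beyond what the LP marginals explain. An obfuscated program recovers a polynomial from such labels by list decoding, and then releases a key.

One polynomial is not enough, because a distribution may concentrate on a few of its evaluation points. We therefore put the copies at the leaves of an $n$-ary tree of depth $d$, with a polynomial of degree about $n^{1/d}$ at each node. Concentration at one node passes the problem to its heavy children. Over all $d$ levels this loses only a factor of about $n^2$ in probability mass. The weak learner's running time is therefore a fixed polynomial, while an efficient learner needs about $n^d$ bags to beat the curve.

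**Boosting** (Theorem 1.2). The LP has one dual variable for each position in each bag. We use these variables as artificial labels for the weak learner and update them by gradient descent. This produces a function $p(x)$ with LP value nearly $\alpha$. We then search for the best rounding that depends only on $p(x)$.

## 2 Preliminaries

**Lemma 2.1 (Hoeffding's inequality).** *The average of $N$ independent variables, each confined to an interval of length $w$, exceeds its mean by $t$ or more with probability at most $\exp(-2Nt^2/w^2)$. The same bound holds for the lower tail.*

**Lemma 2.2 ([Hoe56, JS68]).** *Let $Y$ be a sum of $k$ independent Bernoulli variables whose mean is an integer $\sigma$. Then $\Pr[Y=\sigma]\ge\Pr[\mathrm{Bin}(k,\sigma/k)=\sigma]$ and $\Pr[Y\le\sigma]\ge1/2$.*

**Lemma 2.3 (Online gradient descent [Zin03]).** *Let $L_1,\dots,L_T$ be convex functions on $[-1,1]^r$. Run projected subgradient descent from $\lambda_1=0$, with step size $\beta$ and subgradients of Euclidean norm at most $G$. Then*
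$$\sum_tL_t(\lambda_t)\le\min_\lambda\sum_tL_t(\lambda)+\frac r{2\beta}+\frac{\beta TG^2}2 .$$

**Theorem 2.4 (Polynomial reconstruction [GS99]).** *Given $N$ distinct points in $\mathbb F^2$ and $\kappa\ge1$, at most $N$ polynomials of degree at most $\kappa$ pass through more than $2\sqrt{\kappa N}$ of the points. They can be listed deterministically in time $\mathrm{poly}(N,|\mathbb F|)$.*

By *LWE* we mean that decisional Learning with Errors, with subexponential modulus-to-noise ratio, is hard for polynomial-size circuits. We use it only through the next theorem. Here $\kappa$ is the security parameter, and indistinguishability is against circuits of size $\mathrm{poly}(\kappa)$.

**Theorem 2.5.** *Under LWE the following polynomial-time primitives exist.*

1. *Pseudorandom functions (PRFs) with $\kappa$-bit keys [GGM86].*
2. *Computationally hiding commitments with a public random string. For all but a negligible fraction of these strings, no commitment opens to two values [Nao91].*
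3. *Non-interactive proofs for NP. For all but a negligible fraction of reference strings, no false statement of the prescribed length has an accepted proof. The reference string and honest proofs of polynomially many statements can be indistinguishably simulated without witnesses [PS19, FLS99].*
4. *Lockable obfuscation [GKW17, WZ17, GKVW20]. Given a circuit $Q$ with $\kappa$ output bits, a lock $t\in\{0,1\}^\kappa$ and a message $K$, the program $\mathrm{Obf}(Q,t,K)$ returns $K$ on every input that $Q$ maps to $t$. This holds for every choice of the obfuscator's coins. If $t$ is uniform and independent of $Q$, $K$ and all other information given to the distinguisher, then the program is indistinguishable from a simulated one that depends only on size parameters.*

## 3 Impossibility of Boosting beyond the Gap Curve

Let $n=2^\ell$, let $\mathbb F$ be the field with $n$ elements, and put
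$$\theta=\ell^{-3},\qquad M=\ell^9 .$$
In this section we write the labels $0,1$ as $-1,+1$.

### 3.1 Construction

**Parameters.** A concept is built from the following data.

- A depth $d$ with $2\le d\le\sqrt\ell$. The security parameter is $\kappa=\lceil n^{1/d}\rceil$. Since $\kappa\ge2^{\sqrt\ell}$, it exceeds any fixed power of $\ell$ for large $n$.
- A table $\tau:\mathbb F\times\mathbb F\to\{\pm1\}^{\ell}$. Put $m_v=\mathbb E_\xi\,\tau(0,\xi)_v$, with $\xi$ uniform in $\mathbb F$. We require
$$|\mathbb E_\xi\,\tau(e,\xi)_v-m_v|\le\theta/2\qquad\text{for all }e\in\mathbb F,\ v\in[\ell].\tag{1}$$
- A function $H:\mathbb F^d\times\mathbb F\to\mathbb F$ from a standard $M^2$-wise independent family.
- A root seed in $\{0,1\}^\kappa$.

Later $e$ will index a bag of a gap instance, and (1) will express that the bags agree on their marginals.

**The tree.** The nodes are the strings over $\mathbb F$ of length at most $d$, and the leaves are those of length $d$. A leaf is *below* each of its prefixes, including itself.

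An internal node $u$ uses its seed as a PRF key to generate three objects: a key $K_u$, a polynomial $s_u\in\mathbb F[X]$ of degree at most $\kappa$ with $s_u(0)=0$, and coins for the obfuscator. The seed of its child $uj$ is $\mathrm{PRF}_{K_u}(j)$. At a leaf $a$, the first $\ell$ bits of the seed define $e_a\in\mathbb F$.

**Candidates.** Each node $w$ has $n$ *candidates* $\chi_{w,z}$, indexed by $z\in\mathbb F$. They label the pairs $(v,a)$ with $v\in[\ell]$ and $a$ a leaf below $w$. They are defined recursively by
$$\chi_{a,z}(v,a)=\tau(e_a,H(a,z))_v,\qquad \chi_{u,z}(v,a)=\chi_{uj,\,z+s_u(j)}(v,a)\quad\text{for $a$ below }uj .$$
The candidates of $w$ can be computed from $\tau$, $H$ and the seed of $w$.

The true labeling is $\chi=\chi_{\mathrm{root},0}$. Below each node $w$ it equals $\chi_{w,z_w}$, where $z_{\mathrm{root}}=0$ and
$$z_{uj}=z_u+s_u(j).\tag{2}$$

**Probes.** A *probe* of $w$ is a list of $M$ triples $(v_i,a_i,y_i)$, where the $a_i$ are distinct leaves below $w$ and $y_i\in\{\pm1\}$. The probe *flags* $z$ if
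$$\frac1M\sum_{i=1}^My_i\big(\chi_{w,z}(v_i,a_i)-m_{v_i}\big)\ge\theta .$$
Call $H$ *good* if every probe of every node flags fewer than $M$ values.

**Lemma 3.1.** *For any fixed $d$, $\tau$ and root seed, a random $H$ is good with probability $1-o(1)$.*

*Proof.* Fix a node, a probe and $M$ distinct values of $z$. At each leaf, the recursion shifts all these values by the same amount, which does not depend on $H$. The $M^2$ terms $y_i(\chi_{w,z}(v_i,a_i)-m_{v_i})$ therefore evaluate $H$ at distinct points, and are independent.

Each term lies in an interval of length $2$ and has mean at most $\theta/2$, by (1). If all $M$ values are flagged, the average of the terms is at least $\theta$. By Lemma 2.1 this has probability at most $\exp(-\theta^2M^2/8)=\exp(-\ell^{12}/8)$. The number of choices is at most $2n^d(2\ell n^d)^Mn^M=\exp(O(\ell^{10.5}))$, so a union bound finishes the proof. ∎

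**Locks.** For a polynomial $f$ of degree at most $\kappa$, let $\mathrm{tag}(f)\in\{0,1\}^\kappa$ consist of the first bit of each of the coefficients of $X,\dots,X^\kappa$. The tag ignores the constant term. For each internal node $u$ define
$$\Lambda_u=\mathrm{Obf}\big(Q_u,\ \mathrm{tag}(s_u),\ K_u\big),$$
using the coins generated at $u$ and the circuit $Q_u$ of Figure 1. All the circuits $Q_u$ are padded to common size parameters.

> **Hard-wired:** $d,\tau,H,u,K_u$.
>
> **Input:** a set $J\subseteq\mathbb F$, a probe of $uj$ for each $j\in J$, and an index $i\le n^2$.
>
> 1. Compute $Z=\{(j,z): j\in J\text{ and the probe of }uj\text{ flags }z\}$.
> 2. List the polynomials of degree at most $\kappa$ through more than $2\sqrt{\kappa|Z|}$ points of $Z$.
> 3. Output the tag of the $i$-th polynomial. Output $0^\kappa$ if there is none or if the input is malformed.
>
> *Figure 1: The circuit $Q_u$.*

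Note that $Q_u$ contains neither $s_u$ nor the polynomials of the ancestors of $u$.

**Instances and concepts.** The public parameters $\mathsf{pp}$ consist of $d,\tau,H$, a commitment to the root seed together with its public string, and a reference string for the proof system. An instance has the form
$$x=(\mathsf{pp},\ v,\ a,\ \Lambda^{0},\dots,\Lambda^{d-1},\ \pi).$$
It is *valid for* $\mathsf{pp}$ if it has this form, begins with $\mathsf{pp}$, and $\pi$ is an accepted proof of the following NP statement: the commitment opens to a seed for which $\Lambda^0,\dots,\Lambda^{d-1}$ are the programs of the proper prefixes of $a$. Validity can be checked from $\mathsf{pp}$ alone.

The concept labels a valid instance by $\chi(v,a)$ and every other string by $-1$. We denote it by $\chi$ as well.

The class $\mathcal C^*_n$ contains all such concepts for which $H$ is good, the commitment string is binding and the reference string is sound. In particular, *every valid instance below $u$ contains the true program $\Lambda_u$*. Since $d,\kappa\le n$, all descriptions and running times are bounded by one polynomial in $n$, independent of $d$. We pad the instances to a common length.

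### 3.2 Existence of a Weak Learner

Put $\gamma=n^{-16}$. The learner uses two kinds of hypotheses.

- The *simple* hypotheses are the constant $-1$, the functions $-\mathbf 1[x\text{ invalid for }\mathsf{pp}]$, and the functions $\pm\mathbf 1[x\text{ valid for }\mathsf{pp},\ a\text{ below }w,\ v=v_0]$.
- The *candidate* hypotheses are the functions $\mathbf 1[x\text{ valid for }\mathsf{pp},\ a\text{ below }w]\cdot\chi_{w,z}(v,a)$, computed from any claimed seed of $w$.

There are $2^{\mathrm{poly}(n)}$ such hypotheses. So, with probability $1-o(1)$, a sample of polynomial size estimates all their correlations, and that of the target concept, to within $\gamma$.

> 1. Draw such a sample, and let $\nu$ be its empirical distribution.
> 2. For each $\mathsf{pp}$ occurring in the sample, do the following.
>    - Record the simple hypotheses, for all $v_0$ and all prefixes $w$ of sampled leaves.
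>    - Call a leaf *frequent* if the valid examples at it have $\nu$-mass at least $n^{-9}$. Let $\nu'$ be the unnormalized restriction of $\nu$ to valid examples at the other leaves. Let $\nu'(w)$ be its mass below $w$.
>    - For each internal $u$ with $\nu'(u)>0$ and each $b\in\{0,\dots,2\ell\}$, put $J_b=\{j: 2^{-b-1}<\nu'(uj)/\nu'(u)\le2^{-b}\}$. For each $j\in J_b$, draw $M$ examples from $\nu'$ conditioned on lying below $uj$, and discard $j$ if a leaf repeats. Run $\Lambda_u$ on these probes with every index $i$. Whenever it returns a key, record all candidate hypotheses of all children of $u$.
> 3. Among the recorded hypotheses and the constant $-1$, output one with the largest correlation under $\nu$.
>
> *Figure 2: The weak learner.*

Programs read from the sample are run with a fixed polynomial time limit, so the learner takes polynomial time.

**Lemma 3.2.** *Figure 2 is a $(1/\ell,\gamma)$-weak learner for $\mathcal C^*$.*

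*Proof.* Let $\chi\in\mathcal C_n^*$ have correlation at least $1/\ell$, and assume that the sample is accurate. It suffices to find a hypothesis with correlation at least $2\gamma$ under $\nu$. If the parameters $\mathsf{pp}$ of $\chi$ do not occur in the sample, the constant $-1$ works. Otherwise consider the iteration for $\mathsf{pp}$, and assume that all its simple hypotheses have correlation less than $2\gamma$.

*Step 1: removing the marginals and the frequent leaves.* For a node $w$ put
$$C(w)=\int_{\text{valid, below }w}y\chi\,d\nu,\qquad A(w)=\int_{\text{below }w}y(\chi-m_v)\,d\nu' .$$
The difference $C(w)-A(w)$ has two parts.

- The first is the integral of $ym_v$ over the valid examples below $w$. By the assumption on simple hypotheses, its absolute value is at most $2\gamma\ell$.
- The second is the integral of $y(\chi-m_v)$ over the valid examples at frequent leaves below $w$. There are at most $\ell n^9$ pairs $(v,a)$ with $a$ frequent, and $\chi-m_v$ is constant on each. So each contributes at most $4\gamma$ in absolute value.

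Hence
$$|C(w)-A(w)|\le6\ell n^{-7}.\tag{3}$$
The invalid examples contribute less than $2\gamma$ to the correlation of $\chi$. Therefore $C(\mathrm{root})\ge1/\ell-3\gamma$, and $A(\mathrm{root})\ge1/(2\ell)$. Since $|A(w)|\le2\nu'(w)$ for every $w$, we also have $\nu'(\mathrm{root})\ge1/(4\ell)$.

*Step 2: finding a node where the correlation is spread out.* Call the root *heavy*. Call a child $w$ of a heavy node $u$ *heavy* if $\nu'(w)\ge\nu'(u)/\kappa^2$, and *light* otherwise. Every heavy node has mass at least
$$\frac{\kappa^{-2d}}{4\ell}\ge\frac{1}{4^d\,n^2\cdot4\ell}\ge n^{-3}.$$
No leaf is heavy, because leaves have $\nu'$-mass less than $n^{-9}$. Thus every leaf lies below exactly one light node, and the values $A(w)$ of the light nodes sum to $A(\mathrm{root})$.

The heavy nodes occupy at most $d$ levels, so their masses sum to at most $d\le\sqrt\ell$. Some heavy node $u$ therefore satisfies
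$$\sum_{j:\ uj\text{ light}}A(uj)\ge\frac{\nu'(u)}{2\ell^{3/2}} .\tag{4}$$

Call a light child $uj$ *useful* if $\nu'(uj)\ge\nu'(u)/n^2$ and $A(uj)\ge2\theta\,\nu'(uj)$. The other light children contribute at most $(2/n+2\theta)\nu'(u)$ to (4). So for large $n$ the useful children have total mass at least $\nu'(u)/\ell^2$.

The useful children lie in the at most $3\ell$ sets $J_b$. Hence some $J_b$ contains $t\ge2^b/(3\ell^3)$ of them. We have $|J_b|\le2^{b+1}$. Since $J_b$ contains a light child, we also have $2^{b+1}>\kappa^2$. For large $n$ it follows that
$$\frac{t^2}{4\kappa M|J_b|}\ge\frac{2^b}{72\,\kappa\,\ell^{15}}>\frac{\kappa}{144\,\ell^{15}}>1.\tag{5}$$

*Step 3: opening the lock.* Consider the probes drawn for this $u$ and $b$. A useful child $uj$ has mass at least $n^{-5}$, so its draws repeat a leaf with probability at most $M^2n^{-4}$. In each draw, $y(\chi-m_v)$ lies in $[-2,2]$ and has mean at least $2\theta$. By Lemma 2.1, the average falls below $\theta$ with probability at most $\exp(-\ell^3/8)$. There are at most $n$ children. So with probability $1-o(1)$, every useful child $uj$ with $j\in J_b$ receives a probe that flags $z_{uj}$.

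By (2), the polynomial $z_u+s_u(X)$ then passes through at least $t$ points of $Z$. Since $H$ is good, $|Z|\le M|J_b|$. By (5), this polynomial appears in the list computed by $Q_u$. Its tag is $\mathrm{tag}(s_u)$, so $\Lambda_u$ returns $K_u$ for some index $i$.

The learner now records the hypothesis given by $\chi_{uj,z_{uj}}$ for a useful child $uj$. By (3), its correlation under $\nu$ is
$$C(uj)\ge2\theta n^{-5}-6\ell n^{-7}\ge2\gamma .\qquad∎$$

### 3.3 No Classifier beyond the Curve

Fix a constant $d$ and a table $\tau$ satisfying (1). Choose $H$, the root seed, the commitment and the public strings at random. Generate one honest proof for each leaf $a$, and let $x(v,a)$, for $v\in[\ell]$, be the resulting instances.

By Lemma 3.1 and Theorem 2.5, with probability $1-o(1)$ the concept belongs to $\mathcal C_n^*$ and all these instances are valid. Since $d$ is constant, both $n$ and the size of the entire tree are polynomial in $\kappa$.

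**Lemma 3.3.** *The pair $\big((x(v,a))_{v,a},\,(e_a)_a\big)$ is indistinguishable from a pair in which the $e_a$ are uniform, mutually independent, and independent of the instances.*

*Proof.* First replace the reference string and all proofs by simulated ones. The opening of the commitment is now unused, so we may replace the commitment by a commitment to $0^\kappa$. After this, the root seed is used only as a PRF key.

Next process the internal nodes in order of depth. We maintain the following invariant. The programs of processed nodes are simulated. Each unprocessed node whose ancestors are all processed has an independent uniform seed, which is used only to generate the programs and the values $e_a$ in its own subtree. To process such a node $u$, make three changes.

1. Replace $K_u$, $s_u$ and the obfuscator's coins by independent uniform values. This is indistinguishable by PRF security.
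2. Replace $\Lambda_u$ by a simulated program. To justify this, note that $s_u$ now enters the experiment only through the lock $\mathrm{tag}(s_u)$. Indeed, the programs of the ancestors of $u$ are already simulated. The circuit $Q_u$ and all data of the descendants are generated from $K_u$. The labels $\chi(v,a)$ are not part of the experiment. So the lock is uniform and independent of everything else, and Theorem 2.5(4) applies.
3. The key $K_u$ is now used only as a PRF key. Replace the seeds of the children by independent uniform strings.

This restores the invariant. There are $\mathrm{poly}(\kappa)$ changes in total, and each intermediate experiment can be sampled in time $\mathrm{poly}(\kappa)$. At the end, the leaf seeds are independent and uniform, and the instances do not depend on them. ∎

#### 3.3.1 Completing the proof of Theorem 1.1

The weak learner is given by Lemma 3.2. For the second property, choose a constant $d\ge2$ such that $\mathcal A$ draws at most $n^{d-1}$ bags.

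Choose a collection $\mathcal B$, on a set $V$, with $\mathrm{opt}(\mathcal B)\le S_\Gamma(\alpha)+\varepsilon/2$. If $\alpha=1$, we require $\mathrm{lp}(\mathcal B)=1$. If $\alpha<1$, we require $\mathrm{lp}(\mathcal B)>\alpha$, which is possible by continuity of $S_\Gamma$. Fix an optimal LP solution $p$ and its local distributions. For large $n$ we may assume $V\subseteq[\ell]$.

**The table.** List bags of positive weight as $(B_e,\varphi_e)_{e\in\mathbb F}$, with repetitions, so that a uniform entry is within $O(1/n)$ of $\mathcal B$ in total variation. For each $e$, consider the following distribution on labelings of $[\ell]$:

- label $B_e$ according to its local distribution;
- give each other $v\in V$ the label $+1$ with probability $p(v)$;
- give each $v\notin V$ the label $-1$.

Its support has constant size. So we can choose $\tau(e,\cdot)$, with values in this support, such that $\tau(e,\xi)$ is within $O(1/n)$ of this distribution for uniform $\xi$. The marginals of the distribution do not depend on $e$. Hence (1) holds for large $n$.

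**The bags.** Generate a concept and its instances as above. Let $\mathcal D$ choose a uniform leaf $a$ and output the bag $(x(v,a))_{v\in B_{e_a}}$ with payoff $\varphi_{e_a}$.

**The concept is accurate.** At leaf $a$ the concept uses the labeling $\tau(e_a,H(a,z_a))$. If $\alpha=1$, every labeling in the support of a local distribution has payoff $1$, so the accuracy is exactly $1$.

Otherwise let $\mathrm{val}(e)$ be the expected payoff of $\tau(e,\xi)$ on $(B_e,\varphi_e)$. For a fixed root seed, the values $H(a,z_a)$ are uniform and pairwise independent. By Chebyshev's inequality, with probability $1-o(1)$ the accuracy is within $o(1)$ of $n^{-d}\sum_a\mathrm{val}(e_a)$. By Lemmas 3.3 and 2.1, with probability $1-o(1)$ this average is within $o(1)$ of $\mathbb E_e\mathrm{val}(e)=\mathrm{lp}(\mathcal B)\pm O(1/n)$. The accuracy is then at least $\alpha$.

**The algorithm is not.** Given the instances and the values $e_a$, a circuit of size $\mathrm{poly}(\kappa)$ can run $\mathcal A$ on $\mathcal D$ and compute the accuracy of its output $h$ exactly. We may therefore analyze $\mathcal A$ on the second distribution of Lemma 3.3.

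Condition on all instances, the coins of $\mathcal A$, the sampled leaves, and their values $e_a$. This fixes $h$. At an unsampled leaf $a$, the map $v\mapsto h(x(v,a))$ is a fixed labeling of $V$, while $e_a$ is still uniform. So the payoffs at the unsampled leaves are independent, and each has mean at most $\mathrm{opt}(\mathcal B)+O(1/n)$. At most a $1/n$ fraction of the leaves are sampled. By Lemma 2.1, with probability $1-o(1)$,
$$\mathrm{acc}_{\mathcal D}(h)\le\mathrm{opt}(\mathcal B)+\varepsilon/2\le S_\Gamma(\alpha)+\varepsilon .$$

All the failure probabilities above are $o(1)$. By Markov's inequality we can fix one concept in $\mathcal C^*_n$ and one distribution $\mathcal D$ as required. ∎

## 4 Boosting up to the Gap Curve

Assume without loss of generality that $\gamma\le1$ is rational. Put $T=\lceil8k/(\varepsilon\gamma)\rceil^2$ and $\beta=\gamma/(2\sqrt T)$. Let $R$ be the least power of two with $R\ge4k/\varepsilon$, and let $I=\{0,1/R,\dots,1\}$.

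The algorithm in Figure 3 associates a vector $\lambda_t\in[-1,1]^r$ with every labeled bag, starting from $\lambda_1=0$. For a fresh bag, this vector is computed by replaying the earlier updates.

> 1. For $t=1,\dots,T$:
>    - **Relabel.** Define a distribution $\nu_t$ as follows. Draw $(B,\varphi)\sim\mathcal D$ and a uniform $i\in[k]$. If $i\le|B|$, output $x_i$ with a random label $y\in\{\pm1\}$ of mean $\lambda_{t,i}$. Otherwise output $x_1$ with a uniform label.
>    - **Learn.** Run the weak learner $O(\log T)$ times on $\nu_t$, and estimate the correlation of each output to within $\gamma/4$. If some output $f$ has estimate at least $3\gamma/4$, put $g_t=1/2+f/\gamma$. Otherwise put $g_t=1/2$.
>    - **Update.** For each bag, obtain $\lambda_{t+1}$ from $\lambda_t$ by a projected subgradient step of size $\beta$ on $L_t(\lambda)=\max_{b\in\{0,1\}^r}\big[\varphi(b)+\langle\lambda,\,g_t(B)-b\rangle\big]$.
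> 2. Put $\bar g=\frac1T\sum_tg_t$, and let $p(x)$ be the point of $I$ nearest to $\bar g(x)$.
> 3. For each $\rho:I\to I$, draw $O(1/\varepsilon)$ hash functions $\psi$ from a $k$-wise independent family with values in $[R]$. For each, form the classifier $h(x)=\mathbf 1[\psi(x)\le R\,\rho(p(x))]$.
> 4. Estimate the accuracies of these classifiers to within $\varepsilon/4$, and output the best.
>
> *Figure 3: Boosting from aggregate labels.*

The running time is as claimed in Theorem 1.2. Choose the repetitions and sample sizes so that, with probability at least $19/20$, all estimates are accurate and the weak learner succeeds at least once in every round where its promise holds. We assume this event below.

### 4.1 Analysis of the fractional classifier

**Lemma 4.1.** $\mathbb E_{\mathcal D}\,\hat\varphi(p(B))\ge\alpha-\varepsilon$.

*Proof.* Let $c$ have accuracy $\alpha$. Every function $f$ satisfies $\mathbb E_{\mathcal D}\langle\lambda_t,f(B)\rangle=k\,\mathbb E_{\nu_t}[yf(x)]$. Hence
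$$\mathbb E_{\mathcal D}\langle\lambda_t,\,g_t(B)-c(B)\rangle=k\Big(\mathbb E_{\nu_t}\big[y(g_t-\tfrac12)\big]-\tfrac12\mathbb E_{\nu_t}\big[y(2c-1)\big]\Big).$$
If a hypothesis was accepted in round $t$, the first expectation on the right is at least $1/2$, so the whole expression is nonnegative. Otherwise $\mathbb E_{\nu_t}[y(2c-1)]<\varepsilon/k$, and the expression is at least $-\varepsilon/2$. Taking $b=c(B)$ in the definition of $L_t$ gives, in both cases,
$$\mathbb E_{\mathcal D}\,L_t(\lambda_t)\ge\alpha-\varepsilon/2.\tag{6}$$

Now fix a bag. The subgradients $g_t(B)-b$ have norm at most $2\sqrt k/\gamma$. By Lemma 2.3, the average regret is at most $2k/(\gamma\sqrt T)\le\varepsilon/4$. The minimax theorem then gives
$$
\begin{aligned}
\frac1T\sum_tL_t(\lambda_t)-\frac\varepsilon4
&\le\min_{\lambda\in[-1,1]^r}\max_b\big[\varphi(b)+\langle\lambda,\bar g(B)-b\rangle\big]\\
&=\max_\mu\big[\mathbb E_\mu\varphi-\|\bar g(B)-\mathbb E_\mu b\|_1\big],
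\end{aligned}\tag{7}
$$
where $\mu$ ranges over distributions on $\{0,1\}^r$.

Let $\mu$ attain the maximum. Clipping $\bar g(B)$ to $[0,1]^r$ does not increase its distance from $\mathbb E_\mu b$. Rounding it to $I$ adds at most $k/(2R)\le\varepsilon/8$.

We can turn a sample from $\mu$ into one with mean exactly $p(B)$ by changing each coordinate $i$, in the required direction, with probability $|p(x_i)-\mathbb E_\mu b_i|$. Since payoffs lie in $[0,1]$, this loses at most $\|p(B)-\mathbb E_\mu b\|_1$. So the right side of (7) is at most $\hat\varphi(p(B))+\varepsilon/8$. Take expectations and apply (6). ∎

### 4.2 Completing the proof of Theorem 1.2

For $\rho:I\to[0,1]$, let $W(\rho)$ be the expected accuracy when each instance $x$ independently receives the label $1$ with probability $\rho(p(x))$.

For large $N$, define a collection $\mathcal B_N$ on $I\times[N]$ as follows. Draw $(B,\varphi)\sim\mathcal D$ and distinct uniform indices $j_1,\dots,j_r\in[N]$. Output the bag $((p(x_i),j_i))_{i\le r}$ with payoff $\varphi$. Giving the point $(q,j)$ the marginal $q$ shows, by Lemma 4.1, that $\mathrm{lp}(\mathcal B_N)\ge\alpha-\varepsilon$. So some labeling of $I\times[N]$ has accuracy at least $S_\Gamma(\alpha-\varepsilon)$.

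Let $\rho(q)$ be the fraction of $\{q\}\times[N]$ that this labeling sets to $1$. Distinct indices and independent indices are within $k^2/N$ in total variation, so $W(\rho)\ge S_\Gamma(\alpha-\varepsilon)-k^2/N$. Rounding the values of $\rho$ to $I$ loses at most $\varepsilon/8$. There are finitely many maps $I\to I$, so letting $N\to\infty$ yields one with
$$W(\rho)\ge S_\Gamma(\alpha-\varepsilon)-\varepsilon/8 .$$

The instances in a bag are distinct, so the classifier formed in Step 3 has expected accuracy exactly $W(\rho)$. Accuracies lie in $[0,1]$, so each draw of $\psi$ attains $W(\rho)-\varepsilon/4$ with probability at least $\varepsilon/4$. Thus some draw does, with probability at least $19/20$. Step 4 loses at most a further $\varepsilon/2$, and the total loss is less than $\varepsilon$. ∎

## 5 The Curves for MIL and LLP

We prove Theorem 1.3. For each lower bound on the curve, fix a collection and an LP solution $p$ of value at least $1-\eta$. Write $p_1,\dots,p_k$ for the marginals in a bag $B$, and $\eta_B=1-\hat\varphi(p(B))$ for its LP loss. Then $\mathbb E\,\eta_B\le\eta$.

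### 5.1 Multiple instance learning

**Rounding.** Choose $t$ uniformly in $(0,1/k)$, and label $v$ by $1$ if $p(v)>t$. A bag with label $0$ has $\eta_B\ge\max_ip_i$, so it is violated with probability at most $k\eta_B$. A bag with label $1$ is violated with probability
$$(1-k\max_ip_i)_+\le\Big(1-\sum_ip_i\Big)_+\le\eta_B .$$
The expected error is therefore at most $k\eta$. Also, one of the two constant labelings has error at most $1/2$.

**Gap instance.** Take a single bag. Give it label $0$ with weight $w=\min\{k\eta,1/2\}$, and label $1$ with weight $1-w$. Then $\mathrm{opt}=1-w$.

Set all marginals to $1/k$. For label $1$, use a uniformly random unit vector. For label $0$, use the all-ones vector with probability $1/k$ and the zero vector otherwise. This gives $\mathrm{lp}\ge1-w/k\ge1-\eta$, and proves (a).

### 5.2 Label proportions

If $\eta_B<1$, let $p^*$ be the mean of the bag's local distribution conditioned on $|b|=\sigma$. If $\eta_B=1$, put $p_i^*=\sigma/k$. In both cases,
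$$\sum_ip_i^*=\sigma,\qquad |p_i-p_i^*|\le\eta_B .\tag{8}$$

**Without noise.** Label each $v$ independently with mean $p(v)$. By (8) and Lemma 2.2, a bag is satisfied with probability at least $b_k-k\eta_B$. Hence $S_{\mathsf{LLP}}(1-\eta)\ge b_k-k\eta$.

Conversely, take all $k$-subsets of a large set $V$, each with the label $\sigma$ that attains $b_k$. The marginals $\sigma/k$ give $\mathrm{lp}=1$. A labeling with a fraction $z$ of ones has accuracy $\Pr[\mathrm{Bin}(k,z)=\sigma]+O(k^2/|V|)$, and the first term is largest at $z=\sigma/k$. So $S_{\mathsf{LLP}}(1)=b_k$, and the curve is continuous at $1$.

**Gap instance with noise.** Let $\sigma_0=\lfloor k/2\rfloor$. Take one bag whose label $\sigma$ is uniform in $\{\sigma_0,\dots,\sigma_0+\lfloor\eta\sigma_0\rfloor\}$. For label $\sigma$, use a uniform vector of weight $\sigma$ with probability $\sigma_0/\sigma\ge1-\eta$, and the zero vector otherwise.

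All marginals equal $\sigma_0/k$, so $\mathrm{lp}\ge1-\eta$. On the other hand, $\mathrm{opt}=1/(1+\lfloor\eta\sigma_0\rfloor)$. Together with $S_{\mathsf{LLP}}(1-\eta)\le b_k$, this gives the upper bound in (b).

**Rounding with noise.** Put $\delta=2\eta+3/\sqrt k$. For each $v$, draw $U_v$ independently and uniformly from $[0,1]$. Label $v$ by $1$ if $U_v<p(v)-\delta$, and by $0$ if $U_v>p(v)+\delta$. Call the remaining points *free*. Draw one uniform $t\in[0,1]$, and label the free points independently with mean $t$.

In a given bag, let $X$ count the non-free ones and let $F$ count the free points. Given all the $U_v$, the number of free ones is uniform on $\{0,\dots,F\}$. So the bag is satisfied with probability
$$\mathbb E\left[\frac{\mathbf 1[X\le\sigma\le X+F]}{F+1}\right].\tag{9}$$
For $k<36$ we make every point free instead, which gives $1/(k+1)$ and suffices.

Let $k\ge36$. At least half of the weight lies on bags with $\eta_B\le2\eta$. Fix such a bag. By the symmetry between $0$ and $1$, we may assume that $p_i^*\le1/2$ for at least half of the indices. We have three estimates.

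- By (8), $p_i-\delta\le p_i^*$ for every $i$. Lemma 2.2 then gives $\Pr[X\le\sigma]\ge1/2$.
- We have $\mathbb E[X+F]\ge\sum_i\min\{1,\,p_i^*+3/\sqrt k\}\ge\sigma+\frac32\sqrt k$. Lemma 2.1 gives $\Pr[X+F<\sigma]\le e^{-9/2}$.
- Since $\mathbb EF\le2\delta k$, we have $\Pr[F>8\delta k]\le1/4$.

So (9) is at least $\frac1{5(8\delta k+1)}=\Omega\big(1/(\sqrt k+\eta k)\big)$. This proves (b).

### 5.3 Squared loss

Independent rounding gives $\mathbb E(|b|-\sigma)^2\le(\sum_ip_i-\sigma)^2+k/4$. By Jensen's inequality, the first term is at most $k^2\eta_B$. This proves the inequality in (c).

For even $k$, take all $k$-subsets of a large set, each with label $k/2$, so that $\mathrm{lp}=1$. As the set grows, the loss of a labeling with a fraction $z$ of ones approaches
$$(z-\tfrac12)^2+\frac{z(1-z)}k\ge\frac1{4k},$$
uniformly in $z$. This gives equality at $\eta=0$. ∎

## 6 Conclusion

For every aggregation rule on binary labels and bounded bags, the basic LP determines what supervised weak learning can guarantee. One algorithm attains the gap curve for all rules. Under LWE, one concept class shows that no polynomial-time algorithm can improve on it.

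**Limitations.** The hard class is artificial, and natural classes may allow better accuracy. It is agnostically learnable to every constant excess error, but we do not claim time polynomial in $1/\varepsilon$. For a rule whose curve jumps at $\alpha=1$, our results place the noiseless optimum only between the left limit and $S_\Gamma(1)$. Finally, our weak learners act on labeled instances, so we do not address the narrower question of [MS24] about reweighting MIL bags when the bag-level weak accuracy is at least $2/3$.
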